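# On Tolerating Errors: The Limits of Inverse Optimization with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daumé, Khuller, Purohit and Sanders showed that polynomially many linear constraints can express that a given matching or arborescence beats every other one by a margin $\delta$. We show that this fails as soon as the margin is waived for near misses. Suppose that the given solution has $n$ edges and must be optimal, but needs the margin only against solutions that differ from it in at least $k\le n/2$ edges. Then every linear formulation has size $2^{\Omega(k)}$, and approximating the margin within a factor $\rho$ requires size $2^{\Omega(k/\rho^8)}$. For matchings, size $2^{O(k)}n^{O(1)}$ suffices. We also let the margin be a general loss function of the Hamming distance. Every nonnegative concave loss has a concise formulation, for every matroid intersection. Once a slack variable is added, a continuous nondecreasing loss of the error rate has a concise formulation for matchings or arborescences if it is convex, and needs size $2^{\Theta(n)}$ otherwise. All bounds are unconditional.

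## 1 Introduction

In inverse optimization we are given weights and a desired solution, and we change the weights as little as possible to make that solution optimal. Learning algorithms ask for more: the desired solution should win by a margin. Daumé, Khuller, Purohit and Sanders [1] solved this problem for a uniform margin, which corresponds to the zero/one loss. For matroid intersection, and hence for bipartite matchings and arborescences, they replace exponentially many margin constraints by a concise linear system. Taskar et al. [2] had obtained concise systems for a margin proportional to the number of wrong edges, which corresponds to the Hamming loss.

A simple example shows why one might want other margins. Suppose that the desired solution is a word alignment or a parse tree produced by an annotator. An output that differs from it in two edges may be just as good, so there is little reason to push that output away. It would be natural to require the margin only against outputs with at least $k$ wrong edges. This weakens the requirement of [1], and the loss still takes only two values.

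We show that this weaker requirement has no concise formulation, even approximately. We then study which other losses the approach of [1] can reach.

### 1.1 Related Work

Margin constraints for general losses, with slack variables, appear in the structured SVM of Tsochantaridis et al. [3]. On graphical models of small treewidth, losses that depend on a few counts can be handled by dynamic programming [4]. Matchings and arborescences do not have this structure.

Lower bounds on formulations rest on the connection with nonnegative rank due to Yannakakis [5], extended to approximations in [6]. Rothvoss [7] proved that the matching polytope of general graphs needs exponential size. His bound was extended to approximations [8, 9] and recently to semidefinite formulations [10]. These results concern odd cuts in non-bipartite graphs, whereas the polytopes underlying our problems have small formulations.

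The closest work is that of Jia, Svensson and Yuan [11]. They proved that the convex hull of the bipartite perfect matchings with a prescribed number of red edges needs exponential size. Our lower bounds for *exact* formulations for *matchings* could also be derived from their theorem. Their result does not cover approximations or arborescences, and to our knowledge both cases are new. Our proof does not use their theorem.

### 1.2 Contribution and Techniques

We prove three results.

1. The formulation of [1] extends to every loss $\varphi$ for which $\varphi(h)/h$ is nonincreasing, where $h$ is the number of errors (Theorem 1).
2. Waiving the margin below $k$ errors costs size $2^{\Omega(k/\rho^8)}$ at approximation factor $\rho$ (Theorem 2). For matchings and $k\le n/2$, an exact formulation of polynomial size exists precisely when $k=O(\log n)$. For $k=\lfloor n/2\rfloor$, polynomial size achieves the factor $n$ but not the factor $n^{1/8-\epsilon}$.
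3. With a slack variable, the continuous nondecreasing losses of the error rate that have concise formulations are exactly the convex ones. The same holds without slack for losses that are flat at the origin (Theorem 3).

The lower bounds all come from one matrix, which counts the violations of a dual certificate. We hide a small instance among many decoys, following Razborov [12] and Rothvoss [7]. We analyze the decoys by mutual information, as in [8, 13, 14]. The idea of playing linear slack against quadratic over-counting is also from [7]. The new ingredients are a five-step *transfer*, which moves a unit of value between two nodes almost undetectably, and a counting argument on the lines of a finite plane.

Section 2 gives the definitions and Section 3 treats matroid intersection. Section 4 proves the rank bound. Section 5 applies it to matchings and arborescences, and Section 6 to general losses. The remaining upper bounds are in Appendix A.

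## 2 Problem Description

All feasible solutions are $n$-element sets, and $S$ is the desired one. For a feasible $S'$ let
$$h(S')=|S'\setminus S|,\qquad \operatorname{gap}_w(S')=w(S)-w(S').$$

**Definition 1 (Margin regions).** For a loss $\varphi:\{1,\dots,n\}\to\mathbb R$, let
$$R_\varphi=\{w:\operatorname{gap}_w(S')\ge\varphi(h(S'))\ \text{ for all } S'\ne S\},$$
$$H_\varphi=\{(w,\xi):\xi\ge0,\ w\in R_{\varphi-\xi}\}.$$

The inverse problem is to find the point of $R_\varphi$ nearest to a given weight vector. The set $H_\varphi$ is the epigraph of the structured hinge loss.

**Definition 2 (Formulation).** A formulation of a polyhedron $Q$ is a system of linear equations and inequalities, possibly with extra variables, whose solutions project onto $Q$. Its size is the number of inequalities. The minimum size is $\operatorname{xc}(Q)$.

**Definition 3 (Tolerant margin).** For $\delta>0$, let $R^k_\delta$ be the region of the loss that is $0$ for $h<k$ and $\delta$ for $h\ge k$. For $\rho\ge1$, a $\rho$-approximate formulation of $R^k_\delta$ is a formulation of any $Q$ with $R^k_{\rho\delta}\subseteq Q\subseteq R^k_\delta$.

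The region studied in [1] is $R^1_\delta$. Our lower bounds concern two instances.

* **Matchings.** The feasible sets are the perfect matchings of $K_{n,n}$, and $S=\{(i,i):i\in[n]\}$. We view an edge $(i,j)$ with $i\neq j$ as an arc of the complete digraph on $[n]$. The sets $S'\setminus S$ are then the families of vertex-disjoint directed cycles.
* **Arborescences.** The feasible sets are the spanning arborescences rooted at $r$ in the complete digraph on $r$ and $n$ other vertices. The solution $S$ is a Hamiltonian path starting at $r$.

We use two standard facts.

**Lemma 1.** *Consider an acyclic digraph with source $s$ and arc lengths linear in $w$. Conditions of the form "every $s$–$v$ path has length at least $\beta_v$" have a joint formulation with one inequality per arc and one per condition.*

*Proof.* Delete the vertices unreachable from $s$. Require $d_s=0$, $d_v\le d_u+l_{uv}$ for each arc, and $d_v\ge\beta_v$. ∎

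The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Lemma 2 ([5, 6]).** *Take any points of $Q$ and any inequalities valid for $Q$. The matrix of their slacks has nonnegative rank at most $\operatorname{xc}(Q)+1$.*

*Proof.* Lift each point to a solution of a smallest formulation. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant $1$ and the slacks of the formulation. ∎

## 3 Matroid Intersection

We first show how far the method of [1] carries. Let $S$ be a common basis of two matroids on $m$ elements. For $x\in S$ and $y\notin S$, the *exchange graph* has an arc $(x,y)\in A_1$ if $S-x+y$ is a basis of the first matroid. It has an arc $(y,x)\in A_2$ if $S-x+y$ is a basis of the second.

Two classical facts hold for $i=1,2$ [15, Chapter 39]. If $S'$ is a basis of matroid $i$, then $A_i$ contains a perfect matching of $S\triangle S'$. If $A_i$ contains exactly one perfect matching of $S\triangle S'$, then $S'$ is a basis of matroid $i$.

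The *order* of a closed walk is its number of visits to $S$. Its *length* $l$ is the weight of its vertices in $S$ minus the weight of its other vertices, counted with multiplicity.

**Lemma 3 (Optimality condition).** *Suppose that $\varphi(h)/h$ is nonincreasing. Then $w\in R_\varphi$ if and only if every closed walk of order $h\in\{1,\dots,n\}$ has length at least $\varphi(h)$.*

*Proof.* For $\theta>0$, the hypothesis gives
$$h_i\le h\ \text{ for all } i,\quad\theta\sum_i h_i=h\quad\Longrightarrow\quad\theta\sum_i\varphi(h_i)\ge\varphi(h).\tag{1}$$

**Sufficiency:** For a common basis $S'$, the two perfect matchings of $S\triangle S'$ form disjoint cycles. Their orders sum to $h(S')$ and their lengths sum to $\operatorname{gap}_w(S')$. Apply (1).

**Necessity:** By (1), it suffices to treat a simple cycle $C$. We use induction on its order $h$, with the classical cycle decomposition of [15, Chapter 41]. Let $U$ be the vertex set of $C$. The cycle consists of perfect matchings $M_1\subseteq A_1$ and $M_2\subseteq A_2$ of $U$. If both are unique, then $S\triangle U$ is a common basis with gap $l(C)$, and we are done.

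Otherwise, by symmetry, $A_1$ contains another perfect matching $M_1'$ of $U$. An arc of $M_1'\setminus M_1$ and a part of $C$ form a cycle $C_1$ that misses a vertex of $U$. In the multigraph $M_1+M_1'+2M_2$ all in-degrees and out-degrees are two. It therefore splits into simple cycles $C_1,C_2,\dots$ that cover each vertex twice.

If none of these cycles spans $U$, put $\theta=1/2$. If one does, discard it and put $\theta=1$. The others then partition $U$ and include $C_1$, so none of them spans $U$. In both cases the remaining cycles have orders $h_i<h$, with $\theta\sum h_i=h$ and $\theta\sum l(C_i)=l(C)$. Induction and (1) finish the proof. ∎

**Theorem 1.** *If $\varphi(h)/h$ is nonincreasing, then $\operatorname{xc}(R_\varphi)=O(n^3m)$ for every matroid intersection.*

*Proof.* The exchange graph has $O(nm)$ arcs. Unroll it for $2n$ steps and apply Lemma 1 once for each starting vertex in $S$. ∎

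This covers every loss that is nonnegative and concave on $[0,n]$. Examples are the zero/one loss, the Hamming loss, the truncated loss $\min(h,k)$ and the Jaccard loss $2h/(n+h)$.

## 4 Counting Violations

We now construct the matrix behind our lower bounds. Fix a prime $N\ge3$ and an integer $D\ge N$. Put
$$t=N^2+N+1+10ND,\qquad \tau=5D\binom N2,$$
and let $V$ be a set of $t$ *nodes*.

**Definition 4 (Plans and pricings).** A *plan* $b=(\pi,c)$ gives each node $v$ a predecessor $\pi(v)$ and a value $c_v\in\{-1,\dots,N\}$. A *pricing* $a=(x,y)$ consists of $x\in\{-1,\dots,N\}^V$ and a $0/1$ vector $y$. There are two versions.

* For matchings, $\pi$ is a permutation of $V$, the vector $y$ is indexed by nodes, and $p_a(u,v)=x_v+y_u$.
* For arborescences, $\pi:V\to V\cup\{r\}$ is the parent map of an arborescence rooted at $r$. The vector $y$ is indexed by unordered pairs of nodes, $p_a(u,v)=x_v+y_{uv}$, and $p_a(r,v)=x_v$.

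The *total* of $b$ is $\sum_v c_v$. The total of $a$ is the sum of all entries of $x$ and $y$. A node $v$ is *violated* if $c_v>p_a(\pi(v),v)$, and *tight* if equality holds. The number of violated nodes is $\operatorname{viol}(a,b)$.

In both versions, $\pi$ uses each entry of $y$ at most once, so
$$\sum_v p_a(\pi(v),v)\le \operatorname{total}(a).\tag{2}$$
Let $M_\varepsilon$ have a row for each pricing of total $\tau-1$, a column for each plan of total $\tau$, and entries $\operatorname{viol}(a,b)-\varepsilon$. By (2), it is nonnegative for $\varepsilon\le1$.

**Proposition 1.** *If $3/N\le\varepsilon\le1$, then in both versions $M_\varepsilon$ has nonnegative rank at least $2^{D/(1600N^6)}$.*

For the rest of this section, fix a factorization
$$M_\varepsilon(a,b)=\sum_{\lambda=1}^{\nu}\alpha_\lambda(a)\beta_\lambda(b),\qquad \alpha_\lambda,\beta_\lambda\ge0.$$
Logarithms are to base two.

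### 4.1 Transfers

A *configuration* on a set of nodes is a pricing together with a plan. It is *plain* if $y=0$ and $\pi$ is the identity (for matchings) or constantly $r$ (for arborescences). We write a plain configuration as $(x,c)$.

For $i\in\{0,\dots,N-1\}$, a *transfer* from $v$ to $u$ runs through the following states of these two nodes. The column $y$ gives $y_v$ for matchings, where $y_u=0$, and $y_{uv}$ for arborescences. The last two columns give $(\pi(u),\pi(v))$.

| State | $(x_u,x_v)$ | $y$ | $(c_u,c_v)$ | Matchings | Arborescences |
|---|---|---|---|---|---|
| 0 | $(i,0)$ | 0 | $(i,0)$ | $(u,v)$ | $(r,r)$ |
| 1 | $(i,0)$ | 0 | $(i,0)$ | $(u,v)$ | $(r,u)$ |
| 2 | $(i,-1)$ | 1 | $(i,0)$ | $(u,v)$ | $(r,u)$ |
| 3 | $(i,-1)$ | 1 | $(i+1,-1)$ | $(v,u)$ | $(v,r)$ |
| 4 | $(i+1,-1)$ | 0 | $(i+1,-1)$ | $(v,u)$ | $(v,r)$ |
| 5 | $(i+1,-1)$ | 0 | $(i+1,-1)$ | $(u,v)$ | $(r,r)$ |

A *move* is a step from one state to the next, so there are $5N$ types of moves. The table has three properties.

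* In every state both nodes are tight and both totals equal $i$.
* No move changes both the pricing and the plan.
* States 0 and 5 are plain, and they differ by shifting one unit from $v$ to $u$ in both $x$ and $c$.

### 4.2 Hiding a transfer

Take $t$ *slots*. Of these, $N^2+N+1$ are *special*. The others form *decoy pairs*, with $D$ pairs for each type of move. Each decoy pair receives an independent uniform bit, which decides whether it is in the state before or after its move. An independent uniform bijection $\sigma$ maps the slots to $V$.

Let $(a,b)$ be a configuration on the special slots with totals $-1$ and $0$. The decoys add $\tau$ to both totals. Adding them and applying $\sigma$ thus gives a random row $\hat a$ and column $\hat b$ of $M_\varepsilon$. Since decoys are tight, the entry is always $\operatorname{viol}(a,b)-\varepsilon$. Define
$$A_a(\lambda,\sigma)=\sqrt{\mathbb E[\alpha_\lambda(\hat a)\mid\sigma]},\qquad B_b(\lambda,\sigma)=\sqrt{\mathbb E[\beta_\lambda(\hat b)\mid\sigma]}.$$
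For a function $G$ of $(\lambda,\sigma)$, let $\|G\|^2=\mathbb E_\sigma\sum_\lambda G(\lambda,\sigma)^2$.

Given $\sigma$, the row and the column depend on disjoint sets of bits, so they are independent. Hence
$$\|A_aB_b\|^2=\operatorname{viol}(a,b)-\varepsilon.\tag{3}$$
Put $\gamma=\sqrt{2N\log\nu/D}$.

**Lemma 4.** *Start from a plain special configuration with $N$ violated nodes, and perform a transfer between two of its slots. If one move of the transfer leads from $(a,b)$ to $(a',b')$, then $\|A_aB_b-A_{a'}B_{b'}\|\le\gamma$.*

*Proof.* Choose between the two configurations by a further uniform bit $\zeta_0$. Let $\zeta_1,\dots,\zeta_D$ be the bits of the decoy pairs whose move has the same type. Given the resulting row and column, draw $\Lambda=\lambda$ with probability $\alpha_\lambda\beta_\lambda/(N-\varepsilon)$. The bits are independent given $\sigma$, so
$$\sum_{j=0}^D I(\Lambda;\zeta_j\mid\sigma)\le I(\Lambda;\zeta_0,\dots,\zeta_D\mid\sigma)\le\log\nu .$$

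Exchange the images under $\sigma$ of the moving pair and of decoy pair $j$, and also exchange $\zeta_0$ and $\zeta_j$. This operation preserves the probability measure and leaves the row and the column unchanged. The $D+1$ terms are therefore equal, and $I(\Lambda;\zeta_0\mid\sigma)\le(\log\nu)/D$.

If a uniform bit selects between distributions $P_0$ and $P_1$, its mutual information with the sample is at least $\frac12\sum_\lambda(\sqrt{P_0(\lambda)}-\sqrt{P_1(\lambda)})^2$ [13]. Given $\sigma$, our two distributions are $A_a^2B_b^2/(N-\varepsilon)$ and $A_{a'}^2B_{b'}^2/(N-\varepsilon)$. Averaging over $\sigma$ gives
$$\|A_aB_b-A_{a'}B_{b'}\|^2\le 2(N-\varepsilon)\frac{\log\nu}{D}\le\gamma^2.\qquad∎$$

Since each move changes only one factor, we can control the two factors separately. Write $G^+=\max(G,0)$.

**Lemma 5.** *Let $(x,c)$ be a plain special configuration with $N$ violated nodes, and suppose that $q$ transfers turn it into $(x+z,c+z)$. Then*
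$$\|A_x(B_c-B_{c+z})^+\|\le10q\gamma,\qquad\|(A_x-A_{x+z})^+B_c\|\le10q\gamma.$$

*Proof.* Let $G_0,\dots,G_{5q}$ be the products $AB$ along the sequence of moves, and let $\Delta=\sum_j|G_j-G_{j-1}|$. Transfers preserve the number of violated nodes, so $\|\Delta\|\le5q\gamma$ by Lemma 4. We show that both functions in the statement are at most $2\Delta$ at each $(\lambda,\sigma)$.

Both are at most $G_0$, so we may assume $\Delta<G_0/2$. Then every $G_j$ exceeds $G_0/2$, and
$$\frac{G_j}{G_{j-1}}\ge1-\frac{2|G_j-G_{j-1}|}{G_0}>0.$$
The ratio $B_{c+z}/B_c$ is the product of these ratios over the moves that change the plan. It is therefore at least $1-2\Delta/G_0$, which gives $A_x(B_c-B_{c+z})\le2\Delta$. The moves that change the pricing give the other bound. ∎

### 4.3 Putting it together

Name one special slot $*$, and identify the others with the *points* of $(\mathbb F_N\cup\{\infty\})\times\mathbb F_N$. A point is *infinite* if its first coordinate is $\infty$, and *finite* otherwise. The *lines* are the $N^2$ sets
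$$\{(j,sj+s'):j\in\mathbb F_N\}\cup\{(\infty,s)\},\qquad s,s'\in\mathbb F_N.$$
Any two distinct lines share exactly one point. We define the following plain pricings and plans.

* The pricing $x^\circ$ is $-1$ on finite points, and $N-1$ on infinite points and on $*$.
* For a line $E$, the pricing $x^E$ agrees with $x^\circ$ on $E$ and is $0$ elsewhere.
* For $e\in E$, the plan $c^{E,e}$ agrees with $x^\circ$ on $E\setminus\{e\}$ and is $0$ on all other points. At $*$ it is $0$ if $e$ is finite, and $N$ if $e$ is infinite.

These pricings have total $-1$. These plans and the all-zero plan have total $0$. Moreover,
$$\operatorname{viol}(x^E,0)=N,\qquad \operatorname{viol}(x^E,c^{E,e})=1,\qquad\operatorname{viol}(x^\circ,0)=N^2.\tag{4}$$
In the middle case the violated node is $e$ if $e$ is finite, and $*$ otherwise. Abbreviate the corresponding functions as $A_\circ$, $A_E$, $B_{E,e}$ and $B_0$.

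Let $E\ne F$ be lines that meet in $e$. The vector $c^{E,e}$ is supported outside $F$, where the configuration $(x^F,0)$ is zero. We can add it to that configuration by at most $N$ transfers. Each finite point of $E\setminus\{e\}$ sends a unit to the infinite point of $E$ if $e$ is finite, and to $*$ otherwise. Lemma 5 gives
$$\|A_F(B_0-B_{E,e})^+\|\le10N\gamma.\tag{5}$$

We can likewise add $x^\circ-x^F$ by $N(N-1)$ transfers. The finite points outside $F$ each send one unit. The slot $*$ and the $N-1$ infinite points outside $F$ each receive $N-1$ units. Hence
$$\|(A_F-A_\circ)^+B_0\|\le10N^2\gamma.\tag{6}$$

*Proof of Proposition 1.* At each $(\lambda,\sigma)$, choose a line $F$ that maximizes $A_F$. For each line $E\ne F$, with $e$ the common point of $E$ and $F$, we have
$$A_EB_0\le A_EB_{E,e}+A_F(B_0-B_{E,e})^+.$$
For the line $F$ itself,
$$A_FB_0\le A_\circ B_0+(A_F-A_\circ)^+B_0.$$

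Apply the triangle inequality in $L_2$ over the triples $(E,\lambda,\sigma)$, using (3) and (4). The left sides have total squared norm $N^2(N-\varepsilon)$. The first terms on the right have total squared norm at most
$$\sum_E\sum_{e\in E}\|A_EB_{E,e}\|^2+\|A_\circ B_0\|^2\le N^2\bigl((N+1)(1-\varepsilon)+1\bigr)\le N^2(N-\varepsilon-1),$$
where the last step uses $N\varepsilon\ge3$. For the second terms we sum over all possible $F$. By (5) and (6), their total squared norm is at most
$$N^4(10N\gamma)^2+N^2(10N^2\gamma)^2=200N^6\gamma^2.$$
Dividing the triangle inequality by $N$ yields
$$\sqrt{200}\,N^2\gamma\ \ge\ \sqrt{N-\varepsilon}-\sqrt{N-\varepsilon-1}\ \ge\ \frac1{2\sqrt N}.$$
Since $\gamma^2=2N\log\nu/D$, we obtain $\log\nu\ge D/(1600N^6)$. ∎

## 5 Perfect Matchings and Arborescences

We now represent the values of a plan by numbers of errors. Let $g$ and $k$ be integers with
$$g\ge24N^2D,\qquad g+2\le k\le n-g.\tag{7}$$
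Give each node $v$ a *chain* of vertices $v_1,\dots,v_{N+3}$. Since $t\le12ND$, these chains have at most $g$ vertices together. Put $k_0=3t+\tau$, so that $k_0\le t(N+3)\le g$. Add a *padding chain* with $k-k_0\ge2$ vertices.

The chains fit disjointly into $n$ vertices. For arborescences we take them to be subpaths of $S$, numbered in the direction of $S$.

In every chain, the arc from vertex $j+1$ to vertex $j$ is a *reverse arc*. We also distinguish arcs called *ports*, each of which enters some $v_j$ with $j\ge2$.

* For matchings, there is a port $(u_1,v_j)$ for every node $u$, including $u=v$.
* For arborescences, there is a port $(u_{N+3},v_j)$ for every node $u\ne v$, and a port $(r,v_j)$.

We say that the port *comes from* $u$, or from $r$. The padding chain has a single port, which enters its last vertex. Its tail is the first padding vertex for matchings, and $r$ for arborescences.

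Ports and reverse arcs lie outside $S$. Call a feasible $S'$ *regular* if $S'\setminus S$ contains only ports and reverse arcs.

For a pricing $a$ of total $\tau-1$, let $\ell_a$ be $1$ on each port from $u$ into $v_j$ with $j-3>p_a(u,v)$. Let it be $0$ on all other arcs.

**Lemma 6.**

*(i) Every regular $S'$ with $h(S')\ge k$ has $\ell_a(S')\ge1$.*

*(ii) For each plan $b$ of total $\tau$ there is a regular $S_b$ with $h(S_b)=k$ and $\ell_a(S_b)=\operatorname{viol}(a,b)$ for all $a$. It contains the port and all reverse arcs of the padding chain.*

*Proof.* (i) Let $S'$ be regular with $\ell_a(S')=0$. Let $h_v$ count the arcs of $S'\setminus S$ with head in the chain of $v$. We construct a predecessor map $\pi$ with
$$h_v\le3+p_a(\pi(v),v)\quad\text{for all } v.\tag{8}$$
As $p_a\ge-1$, this is automatic when $h_v=0$.

**Matchings:** A cycle that meets the chain of $v$ enters by a port at some $v_j$ and must descend to $v_1$. So only one port into the chain is used, and $h_v=j$. Let $\pi(v)$ be the node this port comes from, and let $\pi(v)=v$ for unused chains. Then $\pi$ is a permutation. The ports used have $\ell_a=0$, which gives (8).

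**Arborescences:** Let $j$ be the largest index at which $S'$ enters the chain of $v$ by a port, with $j=0$ if there is none. By downward induction, every $v_i$ with $i>j$ keeps its entering arc from $S$. Indeed, no reverse arc enters the last vertex, and if $v_{i+1}$ keeps the arc from $v_i$, then the reverse arc into $v_i$ would close a cycle. Hence $h_v\le j$.

If $j=0$, let $\pi(v)=r$. Otherwise let $\pi(v)$ be the node, or $r$, that this port comes from. When $\pi(v)$ is a node $u$, the vertex $v_{N+3}$ is a proper descendant of $u_{N+3}$ in $S'$. So $\pi$ is acyclic, and (8) follows as before.

In both cases, (2) and (8) give $\sum_vh_v\le3t+\tau-1=k_0-1$. The padding contributes at most $k-k_0$ errors, so $h(S')<k$.

(ii) Enter the chain of $v$ at $v_{c_v+3}$ by the port from $\pi(v)$, and descend to $v_1$ by reverse arcs. Use the port and all reverse arcs of the padding chain, and keep $S$ elsewhere. This solution is feasible and has $\sum_v(c_v+3)+k-k_0=k$ errors. Its port into the chain of $v$ has $\ell_a=1$ exactly when $v$ is violated. ∎

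**Theorem 2 (Tolerant margins).** *Let $1\le k\le n/2$, $\delta>0$ and $\rho\ge1$.*

*(a) For matchings and for arborescences, every $\rho$-approximate formulation of $R^k_\delta$ has size $2^{\Omega(k/\rho^8)}$.*

*(b) Both problems have $n$-approximate formulations of polynomial size.*

*(c) For matchings, $\operatorname{xc}(R^k_\delta)\le2^{O(k)}n^{O(1)}$.*

*Proof.* Parts (b) and (c) are proved in Appendix A. For (a), choose a prime $N\in[3\rho,8\rho]$ by Bertrand's postulate. Put $D=\lfloor k/(25N^2)\rfloor$ and $g=24N^2D$. We may assume $D\ge N$, since otherwise $k/\rho^8=O(1)$. Then (7) holds.

After scaling, the formulation describes some $Q$ with $R^k_1\subseteq Q\subseteq R^k_{1/\rho}$. Let $w_a$ be $0$ on $S$, equal to $-\ell_a$ on ports and reverse arcs, and $-1$ elsewhere. By Lemma 6(i), $w_a\in R^k_1\subseteq Q$.

By Lemma 6(ii), the inequality $\operatorname{gap}_w(S_b)\ge1/\rho$ is valid for $Q$, and its slack at $w_a$ is $\operatorname{viol}(a,b)-1/\rho$. Lemma 2 and Proposition 1 give
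$$\log(\operatorname{xc}(Q)+1)\ge\frac{D}{1600N^6}=\Omega(k/\rho^8).\qquad∎$$

The same matrix also bounds the forward problem. Color the elements outside $S$ red.

**Corollary 1.** *Let $P$ be the convex hull of the matchings, or of the arborescences, with exactly $k$ red elements, where $2\le k\le n/2$. Suppose that minimizing over a polyhedron $Q\supseteq P$ approximates the minimum over $P$ within a factor $\rho$, for all nonnegative costs. Then $\operatorname{xc}(Q)=2^{\Omega(k/\rho^8)}$.*

*Proof.* The cost vector $-w_a$ has value at least $1$ on $P$, and hence at least $1/\rho$ on $Q$. Apply Lemma 2 to these inequalities and the points $S_b$, and then Proposition 1. ∎

This extends the exact matching bound of [11] to polynomial approximation factors and to arborescences.

## 6 Application: Losses for Structured Prediction

The obstruction is not special to a threshold. It appears wherever the loss bends downward.

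**Lemma 7.** *Let $g+2\le k\le n-g$, and suppose that for some slope $\mu$,*
$$\varphi(h)<\varphi(k)+\mu(h-k)\qquad\text{whenever } 0<|h-k|\le g.\tag{9}$$
*Then $\operatorname{xc}(H_\varphi)=2^{\Omega(g)}$ for matchings and for arborescences. If also $\varphi(h)\le\mu h$ for $1\le h\le g$, then $\operatorname{xc}(R_\varphi)=2^{\Omega(g)}$.*

*Proof.* The first claim follows from the second: $R_{\varphi-\xi}$ is a slice of $H_\varphi$, and $\varphi-\xi$ satisfies both hypotheses for large $\xi$.

For the second claim we may assume $g\ge648$. Use the construction of Section 5 with $N=3$ and $D=\lfloor g/216\rfloor$. Let $\eta>0$ be the smallest slack in (9). Define $w_a$ to be $0$ on $S$, and let $-w_a$ take the following values elsewhere:

* $\mu+\eta\ell_a$ on the ports and reverse arcs of the node chains;
* $L$ on the padding port;
* $\varphi(k)-\mu k_0-\eta-L$ on the reverse arc into the first padding vertex, and $0$ on the other reverse arcs of the padding;
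* $L'$ on all remaining arcs.

Call the port and reverse arcs of the padding chain *padding arcs*. A regular solution that uses any padding arc uses the port. One that uses the reverse arc into the first padding vertex uses all padding arcs. Choose $L$ large, and then $L'$ much larger. Then the margin constraint holds for all irregular solutions, and for all solutions that use some but not all padding arcs.

A regular $S'\ne S$ with no padding arc has $h\le g$ errors, and its gap is at least $\mu h\ge\varphi(h)$. A regular $S'$ with all padding arcs has $|h-k|\le g$ and
$$\operatorname{gap}_{w_a}(S')=\varphi(k)+\mu(h-k)+\eta\,(\ell_a(S')-1).$$
This is at least $\varphi(h)$, by the choice of $\eta$ if $h\ne k$ and by Lemma 6(i) if $h=k$. Thus $w_a\in R_\varphi$.

The constraint of $S_b$ has slack $\eta(\operatorname{viol}(a,b)-1)$ at $w_a$. Apply Lemma 2 and Proposition 1 with $\varepsilon=1$. ∎

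**Theorem 3 (Dichotomy).** *Fix a continuous nondecreasing $f:(0,1]\to[0,\infty)$, and let $\varphi(h)=f(h/n)$. For matchings and for arborescences, the following hold as $n\to\infty$.*

*(a) If $f$ is convex, then $H_\varphi$ and $R_\varphi$ have formulations of polynomial size. Otherwise $\operatorname{xc}(H_\varphi)=2^{\Theta(n)}$.*

*(b) If $f$ rises above one of its chords of slope greater than $s_0=\limsup_{y\to0}f(y)/y$, then $\operatorname{xc}(R_\varphi)=2^{\Theta(n)}$. In particular, when $s_0=0$ this holds for every $f$ that is not convex.*

*Proof.* The upper bounds are in Appendix A. Suppose that $0<y_1<y_0<y_2\le1$ and $f(y_0)>C(y_0)$, where $C$ is the chord of $f$ over $[y_1,y_2]$. Let $s$ be its slope. Choose $0<\theta<f(y_0)-C(y_0)$, and in case (b) also require $s-2\theta>s_0$. The function
$$\psi(y)=f(y)-C(y)+\theta(y-y_0)^2$$
is larger at $y_0$ than at $y_1$ and $y_2$.

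Let $k/n$ maximize $\psi$ over the multiples of $1/n$ in $[y_1,y_2]$. By continuity, there is a constant $\kappa>0$ such that, for large $n$, the point $k/n$ is at distance at least $\kappa$ from both ends. For $|h-k|\le\kappa n$, the inequality $\psi(h/n)\le\psi(k/n)$ becomes
$$\varphi(h)\le\varphi(k)+\mu(h-k)-\theta\frac{(h-k)^2}{n^2},\qquad \mu=\frac{s-2\theta(k/n-y_0)}{n}\ge\frac{s-2\theta}n .$$
So (9) holds with $g=\lfloor\kappa n\rfloor$, and Lemma 7 proves (a).

For (b), decrease $\kappa$ until $f(y)\le(s-2\theta)y$ on $(0,\kappa]$. The second hypothesis of Lemma 7 then holds too. Finally, a nondecreasing function can rise above a chord only if that chord has positive slope. ∎

The Jaccard loss thus has a concise formulation without slack, by Theorem 1, but needs exponential size with a single slack variable. Slack rescaling [3] is also exponential, even for the Hamming loss. Its constraints are $\operatorname{gap}_w(S')\ge1-\xi/h(S')$. Their slice at $\xi=n$ satisfies both hypotheses of Lemma 7 for large $n$, with $k=\lfloor n/2\rfloor$, $g=\lfloor n/4\rfloor$ and $\mu=n/k^2$.

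Our bounds concern the size of linear formulations, and do not rule out efficient algorithms of other kinds. We have not determined the best exponent of $\rho$ in Theorem 2. Nor have we classified $R_\varphi$ for losses covered by neither Theorem 1 nor Theorem 3.

## A Proofs of the Upper Bounds

**Arbitrary losses.** A matching can be built by matching the left vertices in order, while remembering the set of right vertices used and the number of errors. An arborescence can be built by attaching one vertex at a time, while remembering the set of vertices reached and the number of errors. Each process is an acyclic digraph of size $2^{O(n)}$. Lemma 1 gives formulations of that size for $R_\varphi$ and $H_\varphi$.

**Convex losses.** We use the duality argument of [2]. A convex $\varphi$ on $\{1,\dots,n\}$ is the maximum of at most $n$ affine functions $\varphi_j$. Every $S'\ne S$ omits some $e\in S$. So, apart from $\xi\ge0$, the region $H_\varphi$ is defined by
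$$\max_{S'\not\ni e}\ \bigl[w(S')+\varphi_j(h(S'))\bigr]\le w(S)+\xi\qquad\text{for all } j\text{ and all } e\in S.$$
Each maximum is a linear program over a face of the bipartite perfect matching polytope or of the arborescence polytope. Both have formulations of polynomial size, the latter by flows [16]. Replacing each program by its dual gives polynomially many linear constraints.

**Proof of Theorem 2(b).** The loss $\varphi(h)=\delta\max(0,h-k+1)$ is convex, and $R^k_{n\delta}\subseteq R_\varphi\subseteq R^k_\delta$. ∎

**Proof of Theorem 2(c).** As in [1], give the arc $(i,j)$ length $w(i,i)-w(i,j)$. Gaps are then lengths of families of disjoint cycles. An inclusion-minimal family with at least $k$ vertices is either a single cycle or has fewer than $2k$ vertices. Hence $w\in R^k_\delta$ if and only if the following hold.

1. Every closed walk with at most $n$ arcs has nonnegative length.
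2. Every family of disjoint cycles with between $k$ and $2k$ vertices has length at least $\delta$.
3. Every cycle with at least $k$ vertices has length at least $\delta$.

Given condition 1, we may extend condition 3 to all closed walks $v_0,\dots,v_h=v_0$, with $k\le h\le n$, in which any $k$ consecutive terms of $v_0,\dots,v_{h-1}$ are distinct. Indeed, the first repeated vertex of such a walk closes a cycle with at least $k$ vertices, and the rest of the walk has nonnegative length.

We use color-coding [17], which was applied to formulations in [18]. There is a family of $2^{O(k)}\log n$ colorings $[n]\to[2k]$ such that every set of at most $2k$ vertices is colored injectively by one of them. A *checker* guesses a coloring, stores the colors it has seen, and rejects when a color repeats. It has an accepting run on a sequence of at most $2k$ vertices exactly when these vertices are distinct.

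For condition 2, traverse the cycles one after another and run one checker. For the extended condition 3, run two checkers along the walk. Start one afresh at positions $0,2k,4k,\dots$ and the other at positions $k,3k,5k,\dots$. Every simple cycle with at least $k$ vertices has an accepting run. Any $k$ consecutive positions lie in one checker's window, so every accepted walk is of the kind described above.

The state consists of the checkers, the current vertex, the first vertex of the current cycle or walk, and a step counter. Condition 1 needs no checker. We obtain acyclic digraphs of size $2^{O(k)}n^{O(1)}$, and Lemma 1 completes the proof. ∎
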